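# The Computational Cost of Batch Diversity: A Tight Tradeoff Under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Release selects $B$ diverse responses from a pool of $N$ under a distortion bound. Its convergence guarantee assumes that a program with $\binom NB$ subset variables is solved with vanishing error. We study how much diversity less computation can secure. For every $\theta\in(0,1)$ and every distortion bound, our algorithm Block Release attains $1-(1-\theta)/B$ times the optimal diversity in time $B^{O(B)}N^{O(1+\theta B)}$, up to a polynomial in the input length. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), the exponent of $N$ is optimal up to a constant factor whenever $\theta B$ exceeds an absolute constant. The lower bound uses pools on which independent sampling has diversity $1$ and a zero-distortion design has diversity $1+1/(B-1)$. Reaching $1+\theta/(B-1)$ on these pools takes worst-case time $N^{\Omega(\theta B)}$, even if distortion is unrestricted.

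## 1 Introduction

A batch of language model responses can be diversified by generating a larger pool and selecting from it. Anonymous (2026) defines batch diversity and distortion and introduces the selection methods Release and Diversity-Adaptive Release (DAR). Both approach the best diversity on the model's feature support as the pool grows and the optimization error vanishes. For embedding features, that work uses column generation with exact pricing at $B=4$. We ask how far a better solver could reduce the cost at larger $B$, and what a partial improvement over independent sampling costs.

Without the distortion constraint, the selection problem is max-sum diversification with squared Euclidean distances. Cevallos et al. (2016) give an approximation scheme based on a concave relaxation, and Cevallos et al. (2017) obtain ratio $1-5/B$ by local search. Cevallos et al. (2018) prove that exact optimization is NP-hard for unit vectors in $\mathbb R^3$. At zero distortion, independent sampling already has ratio $1-1/B$. The useful range for Release therefore lies between these guarantees and exact optimization.

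Other work prescribes the marginals. Balanced sampling seeks subsets whose mean matches the pool mean (Deville & Tillé, 2004). Hardness is known for complete mixability of matrices (Haus, 2015) and for multimarginal transport with several repulsive costs (Altschuler & Boix-Adserà, 2021). These results do not determine running time as a function of the diversity target.

The closest lower-bound technique is due to Dinur & Manurangsi (2018), whose reduction through random sets of clauses we adapt. With $B$ sets, their hardness result has soundness $2^{(\log B)^{1/2+\epsilon}}/B$. Manurangsi (2020) obtains an exponent linear in $B$ at each constant soundness. A tight tradeoff requires soundness $O(b/B)$ at exponent $b$, uniformly in $b\le B$. It also requires an analysis of batches that take several labels from one set. We obtain both from a percolation bound.

Several ingredients come from earlier work:

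- Encoding labels by coordinates that cancel follows Arora et al. (1997).
- Randomizing a witness so that it covers every label follows Feige & Kilian (1998). Our clause gadget is a private equality test in the model of Feige et al. (1994).
- The percolation proof counts pivotal sites in the spirit of Burton & Keane (1989) and connects a dominating set as in Duchet & Meyniel (1982).
- The algorithm combines color coding (Alon et al., 1995) with the concavity used by Cevallos et al. (2016).

This paper makes three contributions. (i) Under Gap-ETH, we prove that securing a fraction $\theta$ of the available diversity gain takes worst-case time $N^{\Omega(\theta B)}$ whenever $\theta B$ exceeds an absolute constant. (ii) We show that a nearly linear number of responses suffices on the hard distributions, so the obstruction is computational. (iii) We give an algorithm with a matching exponent at every distortion bound.

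## 2 A Theory of Selection Cost

We first describe two extreme kinds of pools and bound the time needed to distinguish them. We then transfer the bound to selection methods. The proofs are in Appendix A.

**Setting.** Let $B\ge2$, $c_B=B/(B-1)$, and $[N]=\{1,\dots,N\}$. A pool is a list $x=(x_1,\dots,x_N)$ of $N\ge B$ rational vectors in $\mathbb R^d$. Its empirical distribution is $P_x$, and its total variance $s_x^2$ is assumed positive. For a tuple $J=(i_1,\dots,i_B)\in[N]^B$, with repetitions allowed, put $x_J=\sum_jx_{i_j}$ and

$$
S(J)=\sum_{j<k}\|x_{i_j}-x_{i_k}\|^2=B\sum_j\|x_{i_j}\|^2-\|x_J\|^2,
\qquad
h_x(J)=\frac{S(J)}{s_x^2B(B-1)}. \tag{1}
$$

We also write $x_I=\sum_{i\in I}x_i$ for a set $I$.

A *design* is a distribution $q$ on $B$-subsets of $[N]$. It has inclusion probabilities $\pi_i=\Pr_q(i\in J)$ and diversity $\mathrm{Div}_x(q)=\mathbb E_qh_x(J)$. The selection program of Anonymous (2026) is

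$$
\mathrm{Div}_x^\star(\eta)=\max\Big\{\mathrm{Div}_x(q):\ W_2\Big(\sum_i\tfrac{\pi_i}{B}\delta_{x_i},P_x\Big)\le\eta s_x\Big\}. \tag{2}
$$

Suppose the model's features have law $P_0$ and variance $s_0^2$. The diversity of a random batch is $\mathbb ES/(s_0^2B(B-1))$. Its distortion is $W_2(Q,P_0)/s_0$, where $Q$ is the law of a uniformly chosen member. Release draws an independent pool from $P_0$ and solves (2) at $\eta=\rho/\sqrt{1-1/N}$. Feasible solutions give distortion at most $\rho$ (Anonymous, 2026, Theorem 2.5(a)).

**Definition 2.1.** Put $\beta_B(\theta)=1-(1-\theta)/B$. A *$\theta$-selector at distortion $\rho$* is a randomized algorithm that maps each pool to a $B$-subset. The law of the subset must be feasible in (2) at $\eta=\rho/\sqrt{1-1/N}$ and have diversity at least $\beta_B(\theta)\mathrm{Div}_x^\star(\eta)$.

Call a pool *spherical* if its mean is zero and its vectors have equal norms. On such a pool, (1) gives

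$$
h_x(J)=1+\frac{g_x(J)}{B-1},\qquad g_x(J)=1-\frac{\|x_J\|^2}{Bs_x^2}. \tag{3}
$$

The *gain* $g_x$ is at most one and has mean zero under independent sampling.

**Definition 2.2.** A spherical pool is *balanced* if some design has $\pi_i=B/N$ for all $i$ and $x_J=0$ almost surely. It is *$\theta$-flat* if $g_x(J)<\theta$ for every $J\in[N]^B$.

A balanced pool has $\mathrm{Div}_x^\star(\eta)=c_B$ for every $\eta\ge0$. Since $\beta_B(\theta)c_B=1+\theta/(B-1)$, a $\theta$-selector has expected gain at least $\theta$ on it.

**Complexity assumption.** We use Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017) in the randomized, bounded-occurrence form used by Manurangsi (2020). It asserts that there are constants $\delta,\gamma>0$ and $\Delta\in\mathbb N$ with the following property. Consider 3-CNF formulas with $m$ clauses, in which each variable occurs in at most $\Delta$ clauses. No randomized $O(2^{\delta m})$-time algorithm with error at most $1/3$ distinguishes satisfiable formulas from those in which every assignment violates at least $\gamma m$ clauses.

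**Theorem 2.3.** *Assume Gap-ETH. There are absolute constants $c_0,b_0>0$ such that the following holds for every fixed $B$ and $\theta\in(0,1)$ with $\theta B\ge b_0$. No randomized algorithm with error at most $1/3$ distinguishes balanced pools from $\theta$-flat pools in time $O(N^{c_0\theta B})$. This remains true for pools with $d\le BN$ and integer entries of absolute value at most $B^2$.*

The constant hidden in $O(\cdot)$ may depend arbitrarily on $B$ and $\theta$. The constants $c_0$ and $b_0$ depend on neither, so $\theta$ may be as small as a constant multiple of $1/B$.

**Corollary 2.4.** *Assume Gap-ETH. There are absolute constants $c,b_1>0$ such that, for every fixed $B$ and $\theta\in(0,1)$ with $\theta B\ge b_1$:*

*(a) No algorithm with expected time $O(N^{c\theta B})$ returns a tuple of expected gain at least $\theta$ on every balanced pool of the form in Theorem 2.3.*

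*(b) For every $\rho\ge0$, no $\theta$-selector at distortion $\rho$ has expected time $O(N^{c\theta B})$. This remains true on pools of dimension $O(B^2\theta^{-2}\log N)$ with integer entries of $O(\log N)$ bits.*

Part (a) allows any distortion and allows repeated responses. For a fixed $t\ge1$, it limits the diversity that time $O(N^t)$ can guarantee on balanced pools to $1+O(t/B^2)$.

Proposition 3.1 of Anonymous (2026) assumes an optimization gap that vanishes uniformly over pools. Taking $\theta=1/2$ shows that, under Gap-ETH and for $B\ge2b_1$, even a gap of $1/(2(B-1))$ requires time $N^{\Omega(B)}$. Enumerating all subsets is then optimal up to a constant factor in the exponent.

**Sampled pools.** The hard pools also define feature distributions that require few responses.

**Proposition 2.5.** *Let $x$ be a balanced pool of size $N$, let $P_0=P_x$, and let $0<\epsilon<1$. With exact optimization and $n\ge2\epsilon^{-2}N\log(N/\epsilon)$ responses, Release at zero distortion has diversity at least $(1-2\epsilon)c_B$.*

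Any method that draws from $P_x$ and returns some of its draws can be simulated from $x$. Corollary 2.4(a) therefore bounds its total time, including the time to record features. This covers Release, DAR, and every other rule for choosing the number of responses.

## 3 Method

We now match the lower bound. Block Release enumerates blocks of about $\theta B$ responses and coordinates their means through a concave program. Appendix B contains the analysis.

### 3.1 Block Release

Put

$$
b=\lfloor\theta(B-1)\rfloor+2,\qquad \theta_b=\frac{b-1}{B-1},\qquad r=\lfloor B/b\rfloor .
$$

Then $2\le b\le B$ and $\theta_b>\theta$. A *layout* $\lambda=(F_\lambda,U_{\lambda1},\dots,U_{\lambda r})$ consists of disjoint subsets of $[N]$ with $|F_\lambda|=B-rb$ and $|U_{\lambda j}|\ge b$. Appendix B.1 constructs a family of layouts with a covering property: for all disjoint $F,I_1,\dots,I_r$ of sizes $B-rb,b,\dots,b$, some layout has $F_\lambda=F$ and $I_j\subseteq U_{\lambda j}$ for all $j$.

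Introduce nonnegative variables $w_\lambda$ and $z_{\lambda I}$, where $I$ is a $b$-subset of one of the sets $U_{\lambda j}$. Require

$$
\sum_\lambda w_\lambda=1,\qquad \sum_{I\subseteq U_{\lambda j}}z_{\lambda I}=w_\lambda\quad\text{for all }\lambda,j. \tag{4}
$$

Define the linear expressions

$$
\pi_i=\sum_{\lambda:\,i\in F_\lambda}w_\lambda+\sum_\lambda\sum_{I\ni i}z_{\lambda I},
\qquad
\mu_\lambda=\sum_Iz_{\lambda I}x_I .
$$

Impose the distortion constraint through a nonnegative transport matrix $\Gamma$:

$$
\sum_k\Gamma_{ik}=\frac{\pi_i}B,\qquad \sum_i\Gamma_{ik}=\frac1N,\qquad \sum_{i,k}\Gamma_{ik}\|x_i-x_k\|^2\le\eta^2s_x^2. \tag{5}
$$

With the convention $0/0=0$, the objective is

$$
\Phi=B\sum_i\pi_i\|x_i\|^2-\sum_\lambda\Big[w_\lambda\|x_{F_\lambda}\|^2+2\langle x_{F_\lambda},\mu_\lambda\rangle+\sum_Iz_{\lambda I}\|x_I\|^2+\Big(1-\frac1r\Big)\frac{\|\mu_\lambda\|^2}{w_\lambda}\Big]. \tag{6}
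$$

**Algorithm 1** (Block Release: parameters $\theta,\eta$)

1. Find a point satisfying (4) and (5) that maximizes $\Phi$ to additive error $(\theta_b-\theta)(B-1)s_x^2$.
2. Draw a layout $\lambda$ with probability $w_\lambda$.
3. Independently for each $j$, draw $I_j\subseteq U_{\lambda j}$ with probabilities $z_{\lambda I}/w_\lambda$.
4. Return $F_\lambda\cup I_1\cup\dots\cup I_r$.

**Theorem 3.1.** *Let $\theta\in(0,1)$ and $\eta^2\ge0$ be rational. The output law $q$ of Algorithm 1 is feasible in (2) and satisfies*

$$
\mathrm{Div}_x(q)\ge\beta_B(\theta)\,\mathrm{Div}_x^\star(\eta).
$$

*The expected running time is $B^{O(B)}N^{O(1+\theta B)}L^{O(1)}$, where $L$ is the bit length of the input.*

Theorem 3.1 needs no complexity assumption. Used inside Release, Algorithm 1 keeps the distortion bound and retains a fraction $\beta_B(\theta)$ of the diversity given by exact optimization.

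**Corollary 3.2.** *Assume Gap-ETH. Fix $B$, a rational $\theta\in(0,1)$ with $\theta B\ge b_1$, and $\rho\ge0$ with $\rho^2$ rational. The infimum of the exponents $t$ for which a $\theta$-selector at distortion $\rho$ runs in expected time $O(L^t)$ is $\Theta(\theta B)$, with absolute constants.*

### 3.2 Independent blocks at zero distortion

Additional responses allow a simpler method. Suppose $b$ divides $B$. Run exact zero-distortion Release with batch size $b$ on $B/b$ independent pools of size $N$, and concatenate the outputs. Let $v_k$ be the diversity of exact Release with batch size $k$.

A fraction $\theta_b$ of the pairs lie within blocks, and the other pairs are independent. The concatenation thus has zero distortion and diversity $1+\theta_b(v_b-1)$. Taking a uniform $b$-subset of a batch preserves feasibility and diversity, so $v_b\ge v_B$. For example, at $B=16$, four blocks of size four recover at least one fifth of $v_{16}-1$.

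## 4 Conclusion

Under Gap-ETH, once $\theta B$ exceeds a constant, the time exponent for securing a fraction $\theta$ of the diversity gain on balanced pools is of order $\theta B$. Relaxing the distortion bound or generating more responses does not lower this order. Block Release attains the corresponding approximation ratio on every pool.

## 5 Limitations and Future Work

The lower bound is conditional and concerns worst-case features whose dimension grows with $N$. Structured features can be easy, as the exact solver for class indicators in Anonymous (2026) shows. Our threshold on $\theta B$ is large, so the bound does not cover the batch sizes in that paper's experiments.

We do not determine the constant in the exponent. The factor $B^{O(B)}$ makes Algorithm 1 a theoretical construction, and we report no experiments. The joint dependence of the cost on $\theta$ and the feature dimension remains open.

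## References

D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *JCSS*, 2003.

N. Alon, R. Yuster, and U. Zwick. Color-coding. *JACM*, 1995.

J. Altschuler and E. Boix-Adserà. Hardness results for multimarginal optimal transport problems. *Discrete Optimization*, 2021.

Anonymous. Batch diversity under distortion constraints for language models. Submission to ICLR 2027, 2026.

S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.

R. Burton and M. Keane. Density and uniqueness in percolation. *Communications in Mathematical Physics*, 1989.

A. Cevallos, F. Eisenbrand, and R. Zenklusen. Max-sum diversity via convex programming. *SoCG*, 2016.

A. Cevallos, F. Eisenbrand, and R. Zenklusen. Local search for max-sum diversification. *SODA*, 2017.

A. Cevallos, F. Eisenbrand, and S. Morell. Diversity maximization in doubling metrics. *ISAAC*, 2018.

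J.-C. Deville and Y. Tillé. Efficient balanced sampling: The cube method. *Biometrika*, 2004.

I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*, 2016.

I. Dinur and P. Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. *ITCS*, 2018.

P. Duchet and H. Meyniel. On Hadwiger's number and the stability number. *Annals of Discrete Mathematics*, 1982.

U. Feige and J. Kilian. Zero knowledge and the chromatic number. *JCSS*, 1998.

U. Feige, J. Kilian, and M. Naor. A minimal model for secure computation. *STOC*, 1994.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

U.-U. Haus. Bounding stochastic dependence, joint mixability of matrices, and multidimensional bottleneck assignment problems. *Operations Research Letters*, 2015.

P. Manurangsi. Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems (via $t$-wise agreement testing theorem). *SODA*, 2020.

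P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

M. Naor, L. Schulman, and A. Srinivasan. Splitters and near-optimal derandomization. *FOCS*, 1995.

## A Proofs for Section 2

### A.1 A percolation bound

Call a vertex coloring *locally injective* if each vertex and its neighbors have pairwise distinct colors. For a set $A$ of colors, let $H[A]$ be the subgraph of $H$ induced by the vertices with colors in $A$. A vertex of $H$ is *split by $A$* if it has two neighbors in different components of $H[A]$.

**Lemma A.1.** *Let $H$ have $n$ vertices, minimum degree at least $\ell\ge1$, and a locally injective coloring. Put each color in $A$ independently with probability $p>0$. Then*

$$
\sum_u\Pr(\text{some vertex of color }u\text{ is split by }A)\le\frac{7n}{p\ell}.
$$

*Proof.* Let $E_u$ be the event that some vertex of color $u$ is split by $A\setminus\{u\}$. A vertex whose color is in $A$ is never split by $A$, so $E_u$ contains the event in the statement. Call $u$ *pivotal* if $u\in A$ and $E_u$ occurs. These two events are independent. It therefore suffices to bound the expected number of pivotal colors by $7n/\ell$.

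Divide $A$ into $A_1$ and $A_2$ by independent fair coins. Let $k_1$ be the number of components of $H[A_1]$. Let $U$ consist of the vertices of $H[A_2]$ with no neighbor in $H[A_1]$.

The number $k_1$ is the sum, over vertices of $H[A_1]$, of the reciprocal of the component size. Local injectivity and the inequality $\mathbb E(1+\mathrm{Bin}(k,q))^{-1}\le1/((k+1)q)$ give

$$
\mathbb Ek_1\le\sum_v\frac p2\,\mathbb E\frac1{1+\mathrm{Bin}(\deg v,p/2)}\le\frac n\ell,
\qquad
\mathbb E|U|\le n\frac p2e^{-p\ell/2}\le\frac n{e\ell}.
$$

Start with $Z=V(H[A_1])\cup U$. Every vertex of $H[A]$ lies in $Z$ or has a neighbor in $Z$, and $Z$ induces at most $k_1+|U|$ components.

Suppose a component of $H[A]$ contains several components of $Z$. Assign each of its vertices to the component of $Z$ containing it or, if there is none, to an adjacent one. Some edge has endpoints with different assignments. Adding those endpoints to $Z$ reduces the number of components.

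After adding at most $2(k_1+|U|)$ vertices in this way, $Z$ is connected within every component of $H[A]$. At most $2k_1+3|U|$ vertices of the final set $Z$ have colors in $A_2$.

Every pivotal color occurs in $Z$. Indeed, suppose $u\in A$ does not occur in $Z$. Any two neighbors in $H[A]$ of a vertex of color $u$ lie in the same component of $H[A]$ and have colors other than $u$. They are joined through $Z$ by a path that avoids color $u$.

Given $A$, each pivotal color lies in $A_2$ with probability $1/2$. The expected number of pivotal colors is therefore at most

$$
2\,\mathbb E(2k_1+3|U|)\le(4+6/e)\,n/\ell\le7n/\ell. \qquad\square
$$

### A.2 Construction of the pool

Take $\delta,\gamma,\Delta$ from Gap-ETH, decreasing $\gamma$ to a rational number if necessary. Fix $B$ and $\theta$, and put

$$
\kappa=\big\lfloor\sqrt{\theta B}/2\big\rfloor,\qquad \alpha=\frac{6336\,\Delta}{\gamma\kappa^2},\qquad p_0=\frac\alpha6. \tag{7}
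$$

For sufficiently large $b_0$, the condition $\theta B\ge b_0$ gives $\theta B/16\le\kappa^2\le\theta B/4$ and $\alpha\le1/(6\Delta)$. All limits below are as $m\to\infty$ with $B$ and $\theta$ fixed.

We may assume that every variable occurs in the formula and that each clause has one to three literals on distinct variables. Write $\{0,1\}^C$ for the assignments to the variables of a clause $C$. Let $f_C$ be its unique falsifying assignment.

**Unknowns and tests.** Introduce bits $a_v,a'_v$ for each variable $v$. For each clause $C$, introduce strings $y_C,y'_C\in\{0,1\}^C$ and a permutation $\sigma_C$ of $\{0,1\}^C$. Call these objects *unknowns*. The clause has three *tests*:

$$
y_C=\sigma_C(a|_C),\qquad y'_C=\sigma_C(a'|_C\oplus f_C),\qquad y_C\ne y'_C. \tag{8}
$$

If all three hold, then $a\oplus a'$ satisfies $C$. There are $3m$ tests and at most $9m$ unknowns. Each clause involves at most nine unknowns, and each unknown is involved in at most $\Delta$ clauses.

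**Groups.** Independently for every group $u\in[B]$ and clause $C$, let $u$ mark $C$ with probability $\alpha$. A mark selects one of the three tests uniformly. Group $u$ *holds* that test if it has marked no other clause sharing a variable with $C$. Let $V_u$ be the set of unknowns in the tests held by $u$.

A group holds any given test with probability at least $(\alpha/3)(1-3\Delta\alpha)\ge p_0$. For each unknown $\omega$, the events $\{\omega\in V_u\}$ are independent over $u$ and have a common probability of at least $p_0$.

With probability tending to one, every group holds at most $2\alpha m$ tests. Otherwise the reduction aborts.

**Labels.** A *label* of $u$ is an assignment to $V_u$ that satisfies the tests held by $u$. These tests have disjoint sets of unknowns. A test for a clause on $k\le3$ variables has $2^k(2^k)!$ or $2^k(2^k-1)$ solutions, and both numbers divide $\Lambda=8\cdot8!$. The number of labels of $u$ therefore divides

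$$
R=\Lambda^{\lceil2\alpha m\rceil}.
$$

Give each group $R$ pool indices, divided equally among its labels. Thus $N=BR$.

**Features.** Let index $i$ belong to group $u$. For each $v\ne u$, the vector $x_i$ has one nonzero entry in the coordinate named

$$
\big(\{u,v\},\ \text{the restriction of the label of }i\text{ to }V_u\cap V_v\big).
$$

The entry is $+1$ if $u<v$ and $-1$ otherwise. Keep only the coordinates used by some index. Append $B$ *tag* coordinates, in which $x_i$ equals $\kappa(e_u-B^{-1}\mathbf 1)$. Then $d\le BN$, and

$$
\|x_i\|^2=(B-1)(1+\kappa^2/B)\qquad\text{for every }i. \tag{9}
$$

Multiplying all vectors by $B$ gives integer entries of absolute value at most $B^2$. This scaling affects neither balance nor flatness, so we omit it below.

### A.3 Satisfiable formulas

**Lemma A.2.** *If the formula is satisfiable, the constructed pool is balanced.*

*Proof.* Let $\zeta$ be a satisfying assignment. Draw $a$ uniformly and set $a'=a\oplus\zeta$. Draw the permutations $\sigma_C$ independently and uniformly, and define $y_C,y'_C$ by (8). All tests hold.

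Fix a group $u$. Its clauses have disjoint variables, so the pairs $(a|_C,\sigma_C)$ are independent across these clauses. For each held test, the restriction to its unknowns is uniform on its solutions:

- Solutions of the first test are parametrized by the uniform pair $(a|_C,\sigma_C)$.
- Solutions of the second test are parametrized by the uniform pair $(a'|_C,\sigma_C)$.
- For the third test, a uniform permutation maps two distinct strings to a uniform pair of distinct strings.

The restriction to $V_u$ is therefore a uniform label of $u$.

From each group, choose uniformly an index carrying that label. Every index has inclusion probability $1/R=B/N$. The two entries associated with each pair $\{u,v\}$ cancel, and the tags sum to zero. Hence $x_J=0$. Taking expectations shows that the pool has mean zero, and (9) shows that it is spherical. $\square$

### A.4 Formulas far from satisfiable

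In this subsection, every assignment violates at least $\gamma m$ clauses.

Fix $J\in[N]^B$ and color each of its $B$ positions by its group. Let $t_u$ be the number of positions of color $u$. For every non-tag coordinate, let $n_+$ and $n_-$ count the positions with entries $+1$ and $-1$. Match $\min(n_+,n_-)$ disjoint pairs of positions with opposite signs. Let $H_J$ be the graph formed by all these matchings.

A position has no neighbor of its own color and at most one of each other color. The coloring is thus locally injective. Adjacent positions of colors $u,v$ have labels that agree on $V_u\cap V_v$.

Apply $(n_+-n_-)^2\ge n_++n_--2\min(n_+,n_-)$ to the non-tag coordinates. The tags contribute $\kappa^2\sum_u(t_u-1)^2$ to $\|x_J\|^2$. Since $\sum_ut_u=B$,

$$
\|x_J\|^2\ge B(B-1)-2|E(H_J)|+\kappa^2\Big(\sum_ut_u^2-B\Big). \tag{10}
$$

**Lemma A.3.** *With probability tending to one, the following holds simultaneously for all $J$. Every nonempty subgraph of $H_J$ with $n$ vertices and minimum degree $\ell\ge1$ uses at most $\kappa^2n/(8\ell)$ colors.*

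*Proof.* A *pattern* is a graph on a nonempty subset of $[B]$, without isolated vertices, together with a locally injective coloring by $[B]$. Patterns carry no labels, and their number depends only on $B$.

Fix a pattern $H$ with $n$ vertices, $k$ colors, and minimum degree $\ell$. For a vertex $j$, let $\mathrm{bad}(j)$ be the sum of two counts:

- the tests held by none of the groups that color the neighbors of $j$;
- the unknowns $\omega$ for which $j$ is split by $\{u:\omega\in V_u\}$.

Fix one representative vertex of each color, and let $X_H$ be the average of $\mathrm{bad}$ over the representatives. Local injectivity bounds the first count, and Lemma A.1 bounds the second. Using $(1-p_0)^\ell\le1/(p_0\ell)$ and $n\ge k$,

$$
\mathbb EX_H\le3m(1-p_0)^\ell+9m\,\frac{7n}{kp_0\ell}\le\frac{66\,mn}{kp_0\ell}. \tag{11}
$$

Regard the marks of all groups on one clause as a single random variable. These $m$ variables are independent. Changing one affects the held tests of at most $3\Delta$ clauses, so it changes $X_H$ by at most $3\Delta(3+9)=36\Delta$. The Efron–Stein inequality gives $\operatorname{Var}X_H\le m(36\Delta)^2$. By Chebyshev's inequality and a union bound, with probability tending to one,

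$$
X_H\le\mathbb EX_H+\frac{\gamma m}{2\Delta}\qquad\text{for every pattern }H. \tag{12}
$$

Assume (12). Let the pattern $H$ be a subgraph of some $H_J$, and fix a vertex $j$ of $H$. Give each unknown the value it has in the label of some neighbor of $j$. If no such label contains it, give it an arbitrary value.

The label value of an unknown $\omega$ is constant on each component of $H[\{u:\omega\in V_u\}]$. If $\omega$ is not counted in $\mathrm{bad}(j)$, all neighbors whose labels contain $\omega$ therefore agree with the chosen value.

Suppose that no test or unknown of a clause is counted in $\mathrm{bad}(j)$. Each of its three tests is held by a neighbor, and the chosen values agree with that neighbor's label on the test. All three tests hold, so $a\oplus a'$ satisfies the clause.

Each counted object belongs to at most $\Delta$ clauses. Hence $\mathrm{bad}(j)\ge\gamma m/\Delta$ for every $j$, and $X_H\ge\gamma m/\Delta$. Equations (11), (12), and (7) give

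$$
k\le\frac{132\,\Delta n}{\gamma p_0\ell}=\frac{\kappa^2n}{8\ell}. \qquad\square
$$

**Lemma A.4.** *On the event of Lemma A.3, the pool is $\theta$-flat if its mean is zero.*

*Proof.* Fix $J$, and let $u(j)$ be the color of position $j$. For an integer $\ell\ge1$, the $\ell$-core of $H_J$ is its largest subgraph of minimum degree at least $\ell$. Let $n_\ell$ be its number of vertices, possibly zero.

The core uses at most $\kappa^2n_\ell/(8\ell)$ colors. Colors with $t_u<4\ell/\kappa^2$ thus account for at most half of its vertices. Consequently,

$$
n_\ell\le2\,\big|\{j:\ell\le\kappa^2t_{u(j)}/4\}\big|.
$$

Repeatedly delete a vertex of minimum degree from $H_J$. A vertex with degree $\ell$ at deletion belongs to each of the first $\ell$ cores. Summing the degrees at deletion gives

$$
|E(H_J)|\le\sum_{\ell\ge1}n_\ell\le\frac{\kappa^2}2\sum_jt_{u(j)}=\frac{\kappa^2}2\sum_ut_u^2 .
$$

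Substitution in (10) yields $\|x_J\|^2\ge B(B-1-\kappa^2)$. If the mean is zero, the pool is spherical and $s_x^2$ is given by (9). Hence

$$
g_x(J)\le1-\frac{1-\kappa^2/(B-1)}{1+\kappa^2/B}\le\frac{\kappa^2}{B-1}+\frac{\kappa^2}B\le\frac{3\kappa^2}B<\theta. \qquad\square
$$

### A.5 Proofs of the main statements

*Proof of Theorem 2.3.* By (7), there is a constant $C_1$, depending only on $\gamma$ and $\Delta$, such that

$$
N=O\big(2^{C_1m/(\theta B)}\big).
$$

The pool and its mean can be computed in time $O(N^3\operatorname{poly}(m))$. Set $c_0=\delta/(2C_1)$ and increase $b_0$ to at least $6C_1/\delta$.

Suppose a distinguishing algorithm runs in time $O(N^{c_0\theta B})$. Reduce its error to $1/10$ by repetition. Given a formula, construct the pool. Reject if the construction aborts or the mean is nonzero. Otherwise run the algorithm up to its time bound, and accept if it reports a balanced pool.

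By Lemmas A.2–A.4, this procedure has error at most $1/10+o(1)$. Formulas of bounded size can be solved exhaustively. The total time is $O(2^{\delta m/2}\operatorname{poly}(m))$, contradicting Gap-ETH. $\square$

*Proof of Corollary 2.4.* Put $c=c_0/4$ and $b_1=\max\{4b_0,3/c\}$.

For (a), we rule out even expected gain $\theta/2$. Since $g_x\le1$, such an algorithm has $\Pr(g_x(J)\ge\theta/4)\ge\theta/4$ on a balanced pool. Stop it after $8/\theta$ times its expected-time bound. By Markov's inequality, it still finds such a tuple with probability at least $\theta/8$.

No such tuple exists in a $(\theta/4)$-flat pool. Repeating $O(1/\theta)$ times and checking the gains contradicts Theorem 2.3 at $\theta/4$.

For (b), put $\epsilon=\theta/(8B)$. We use the following result of Achlioptas (2003). Given $N$ points, take a matrix of independent uniform signs with $d'=O(\epsilon^{-2}\log N)$ rows. With probability at least $1/2$, it multiplies every pairwise squared distance by a factor in $[(1-\epsilon)d',(1+\epsilon)d']$.

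Apply the matrix to a balanced pool $x$ of the form in Theorem 2.3. This takes time $O(N^3)$ and gives a pool $x'$ with the stated dimension and bit length. Condition on the distance bounds.

By linearity, $x'$ has mean zero, and the balancing design still has zero sums. That design is feasible at every $\eta$ and has diversity $c_B$ by (1). A $\theta$-selector therefore returns $J$ with $\mathbb Eh_{x'}(J)\ge1+\theta/(B-1)$.

Since $s_x^2=(2N^2)^{-1}\sum_{i,k}\|x_i-x_k\|^2$, we have $h_x(J)\ge(1-2\epsilon)h_{x'}(J)$. Thus

$$
\mathbb Eg_x(J)\ge\theta-4\epsilon(B-1)\ge\theta/2.
$$

The argument for (a), with a fresh matrix in each repetition, gives the contradiction. $\square$

*Proof of Proposition 2.5.* Represent the responses as $n$ independent uniform indices in $[N]$, and let $n_i$ count the copies of $i$. By Chernoff's bound, all $n_i\ge(1-\epsilon)n/N$ except with probability $Ne^{-\epsilon^2n/(2N)}\le\epsilon$. Assume these inequalities.

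With probability $1-\epsilon$, draw from the balancing design and replace each index by a uniform copy. This contributes $(1-\epsilon)B/(Nn_i)\le B/n$ to the inclusion probability of each copy of $i$.

The remaining deficits from $B/n$, divided by $\epsilon$, sum to $B$. They lie in $[0,1]$ because $n\ge B/\epsilon$. They therefore form a convex combination of indicator vectors of $B$-subsets. Use the corresponding design with probability $\epsilon$.

The mixture has inclusion probabilities $B/n$, so it is feasible at zero distortion. Its first branch has $S(J)=B^2s_0^2$, and its second has $S(J)\ge0$. Exact optimization does at least as well. Averaging over pools gives diversity at least $(1-\epsilon)^2c_B\ge(1-2\epsilon)c_B$. $\square$

## B Implementation of Block Release

### B.1 Layouts and optimization

Naor et al. (1995) construct, in time $2^{O(B)}N\log N$, a family of $2^{O(B)}\log N$ maps $[N]\to[B]$ such that every $B$-subset is mapped injectively by some member. For every member $\chi$, every map $\psi:[B]\to[r]$, and every set $F$ of size $B-rb$, put

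$$
U_j=(\psi\circ\chi)^{-1}(j)\setminus F.
$$

Keep the layout $(F,U_1,\dots,U_r)$ if every $|U_j|\ge b$. Given disjoint $F,I_1,\dots,I_r$, choose $\chi$ injective on their union and let $\psi$ send $\chi(I_j)$ to $j$. This proves the covering property.

There are at most $B^{O(B)}N^{b-1}\log N$ layouts. The polytope (4)–(5) thus has $B^{O(B)}N^{O(b)}$ variables and constraints.

Put $M=B\max_i\|x_i\|_\infty$. Under (4), $\|\mu_\lambda\|_\infty\le Mw_\lambda$, and hence

$$
\frac{\|\mu_\lambda\|^2}{w_\lambda}=\max_{\|v\|_\infty\le M}\big(2\langle v,\mu_\lambda\rangle-w_\lambda\|v\|^2\big).
$$

The right side is convex and Lipschitz on the whole space. Its values and subgradients can be computed exactly, one coordinate at a time. Thus $\Phi$ has a concave Lipschitz extension that can be evaluated in polynomial time.

For such a function on a rational polytope, the ellipsoid method finds a feasible rational point within any prescribed additive error. Its time is polynomial in the encoding lengths of the program and the error (Grötschel et al., 1988). The remaining steps of Algorithm 1 sample from explicit rational distributions. This gives the running time in Theorem 3.1.

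### B.2 Proof of Theorem 3.1

The sets in a layout are disjoint, so the output has exactly $B$ indices. Its inclusion probabilities are $\pi_i$, and (5) gives feasibility in (2).

**Rounding.** Condition on $\lambda$ and write $F=F_\lambda$. Put $\nu_j=\mathbb Ex_{I_j}$ and $\nu=\sum_j\nu_j=\mu_\lambda/w_\lambda$. Independence gives

$$
\mathbb E\|x_J\|^2=\|x_F\|^2+2\langle x_F,\nu\rangle+\sum_j\mathbb E\|x_{I_j}\|^2+\|\nu\|^2-\sum_j\|\nu_j\|^2 .
$$

By Cauchy–Schwarz, $\sum_j\|\nu_j\|^2\ge\|\nu\|^2/r$. Averaging over $\lambda$ and using (1) and (6) gives

$$
\mathbb ES(J)\ge\Phi. \tag{13}
$$

**Value of the program.** Draw $J$ from an optimal design in (2), and partition it uniformly into $F,I_1,\dots,I_r$ of the prescribed sizes. Choose a covering layout $\lambda$. Set $w_\lambda=1$ and $z_{\lambda I_j}=1$ for each $j$, with all other entries zero.

This random point satisfies (4). Its mean has the inclusion probabilities of the optimal design, so the mean admits a matrix $\Gamma$ satisfying (5).

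Put $J'=J\setminus F$ and $B'=rb$. At the random point,

$$
\Phi=S(J)-\sum_{j=1}^r\big\|x_{I_j}-x_{J'}/r\big\|^2 .
$$

Given $J$ and $J'$, each $I_j$ is a uniform $b$-subset of $J'$. The variance formula for sampling without replacement shows that the last sum has conditional mean

$$
\frac{B'-b}{B'-1}\sum_{i\in J'}\Big\|x_i-\frac{x_{J'}}{B'}\Big\|^2
\le\frac{B-b}{B-1}\sum_{i\in J}\Big\|x_i-\frac{x_J}B\Big\|^2
=\frac{1-\theta_b}B\,S(J).
$$

The inequality uses $B'\le B$ and the fact that the mean minimizes the sum of squared deviations. Concavity of $\Phi$ now gives

$$
\max\Phi\ge\beta_B(\theta_b)\,s_x^2B(B-1)\,\mathrm{Div}_x^\star(\eta). \tag{14}
$$

The uniform design is feasible and has diversity $N/(N-1)$, so $\mathrm{Div}_x^\star(\eta)\ge1$. Combining (13), (14), and the tolerance in Algorithm 1,

$$
\mathrm{Div}_x(q)\ge\beta_B(\theta_b)\,\mathrm{Div}_x^\star(\eta)-\frac{\theta_b-\theta}B\ge\beta_B(\theta)\,\mathrm{Div}_x^\star(\eta). \qquad\square
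$$

### B.3 Proof of Corollary 3.2

Since $N\le L$, Theorem 3.1 gives an exponent $O(1+\theta B)=O(\theta B)$. The pools in Corollary 2.4(b) have $L=O(N^2)$ for fixed $B$ and $\theta$, so every achievable exponent is at least $c\theta B/2$. $\square$
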